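# The Minimax Regret in Adaptive Control of Linear Quadratic Regulator Systems Using Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive control of a linear quadratic system whose matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are both unknown, when the controller receives occasional hints pointing from its estimate of $B$ towards the truth. Akbari, Gharesifard and Linder obtained regret $O(\log^2T)$ from hints that become exact geometrically fast. We determine the minimax regret up to constant factors, for every schedule of hints that begins after a logarithmic warm-up. If the hint at time $\tau_i$ shrinks the root-mean-square error by a factor $\rho_i$, up to a tolerance $\epsilon$, the minimax regret is of order
$$\log T+\Big(\sum_{t=1}^T\prod_{i:\,\tau_i\le t}\rho_i^2\Big)^{1/2}+\min\{\sqrt T,\ T\epsilon^2\}.$$
The same formula, with $\rho_i=1/2$, holds for hints that reveal only signs. The lower bound extends to interactive advice of any form: with $b$ bits, the regret is at least of order $2^{-b/(nm)}\sqrt T$, up to an additive constant. Hence $nm\log_2(\sqrt T/\log T)+O(1)$ bits are necessary and sufficient for logarithmic regret.

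## 1 Introduction

In the linear quadratic regulator (LQR) problem, a state $x_t\in\mathbb R^n$ is driven by an input $u_t\in\mathbb R^m$ and by Gaussian noise $w_t$ through
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
and a quadratic cost is paid at each step. When $A$ and $B$ are known, the best policy is a linear feedback computed from a Riccati equation. When they are unknown, an adaptive controller is judged by its *regret*, the cost it pays over $T$ steps in excess of the optimum.

Regret $\widetilde O(\sqrt T)$ was obtained by Abbasi-Yadkori and Szepesvári [1], and later by certainty equivalence [12]. Simchowitz and Foster [14] showed that the order $\sqrt T$ cannot be improved. Prior knowledge changes the rate. If $B$ is known, or if $A$ is known and the optimal gain has full row rank, Cassel, Cohen and Koren [3] obtain $O(\log^2T)$, and Jedra and Proutiere [9] obtain $O(\log T)$. Lee, Rantzer and Matni [10] allow a model structure with error $\epsilon$ and obtain $O(\log^2T+T\epsilon^2)$ under an excitation condition. Liu [11] classifies the local minimax rates of affine model classes, with lower bounds of order $\log(1+T\epsilon^2)$ and $\min\{\sqrt T,T\epsilon^2\}$ on balls of radius $\epsilon$. In all of these works the side information is fixed in advance.

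Akbari, Gharesifard and Linder [2], drawing on hints in online optimization [6], introduced side information that responds to the controller. At times $\tau_i=\tau_1r^{2(i-1)}$, with $\tau_1$ of order $\log T$, a controller holding an estimate $\widehat B_i$ of the true matrix $B_*$ is told
$$H_i=\gamma_i(B_*-\widehat B_i)+E_i. \tag{1}$$
Their main theorem [2, Theorem 4.1] gives regret $O(\log^2T)$ under assumptions that force $1-\gamma_i\le r^{-2i}$ and $\|E_i\|_F^2\le(1-\gamma_i)/\tau_i$. They ask which other hints suffice, and whether $\widehat B_i$ has to be a least squares estimate.

Trade-offs between bits and regret have been studied for bandits [13]. For LQR, Han, Kostina and Hassibi [8] count the bits on the link through which the controller learns about the plant. They show that regret $O(T^\alpha)$ needs $\frac{nm}2(1-\alpha)\log_2T-O(1)$ bits. In our problem the controller sees the whole trajectory, the bits are additional, and exploration can substitute for them.

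**Contribution:** We prove the minimax formula stated in the abstract. Its first and last terms are of the kind known from [9, 10, 11]. The middle term, which measures the value of the hints, is to our knowledge new as both an upper and a lower bound. There are three main consequences.

1. The regret bound of [2] drops from $O(\log^2T)$ to the optimal $O(\log T)$. It is enough that $1-\gamma_i$ stay below a constant smaller than $1/r$, and $\|E_i\|_F$ may be of order $\tau_i^{-1/2}$ instead of $\sqrt{\tau_1}/\tau_i$.
2. On the schedule of [2], logarithmic regret is possible exactly when the contraction factor is at most $1/r$. Signs alone suffice exactly when $r\le2$.
3. Bit for bit, sign hints are optimal among all forms of advice, up to a constant factor and an additive $O(\log T)$. This holds even against an advisor who knows both matrices and watches the trajectory.

**Mathematical Notation:** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The pseudoinverse of $X$ is $X^\dagger$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. We write $\mathbf 1\{\cdot\}$ for indicators and $\mathrm{KL}$ for relative entropy in nats, and we set $d=nm$. The relation $f\asymp g$ means $cg\le f\le Cg$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they do not depend on $T$, the controller, or the hints.

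## 2 Background and Problem Statement

### 2.1 Discrete-Time Linear Quadratic Regulator Control

The system is
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,$$
where the $w_t\sim\mathcal N(0,\sigma^2I_n)$ are independent. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$.

For $\theta=(A\ \ B)$, a gain $K$, and $M=A+BK$, let
$$P_\theta(K)=\sum_{s\ge0}(M^s)^\top(Q+K^\top RK)M^s,\qquad J_\theta(K)=\sigma^2\,\mathrm{Tr}\,P_\theta(K),$$
with $J_\theta(K)=\infty$ if $M$ is not stable. If $\theta$ is stabilizable, the Riccati equation has a unique positive definite solution $P=P(\theta)$, and the optimal gain is
$$K(\theta)=-(R+B^\top PB)^{-1}B^\top PA.$$
We have $P(\theta)=P_\theta(K(\theta))\preceq P_\theta(K')$ for every stabilizing $K'$. For $K=K(\theta)$,
$$P=Q+K^\top RK+M^\top PM,\qquad RK+B^\top PM=0. \tag{2}$$
The optimal quantities for $\theta_*=(A_*\ \ B_*)$ are denoted by $P_*,K_*,M_*,J_*$.

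### 2.2 Adaptive Control

An adaptive controller does not know $\theta_*$ and may be randomized. Its regret is
$$\mathcal R_T=\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)-TJ_*.$$
We write $v_t=u_t-K_*x_t$ for its deviation from the optimal feedback, and $\mathbb E_\theta$ for expectation when $\theta_*=\theta$.

Hints arrive at known times $\tau_1\le\tau_2\le\cdots$, rounded up to integers when necessary. Let $N(t)=\#\{i:\tau_i\le t\}$. At time $\tau_i$, before choosing its input, the controller announces a matrix $\widehat B_i$, and a *source* replies with $H_i$. The source may use $\theta_*$, the controller's algorithm, the past, and its own randomness. It may not use future noise.

Let $\mathcal D_t$ denote everything the controller has observed when it chooses $u_t$, including its random seed.

## 3 Main Result

Our assumptions are those of [2, 3]. The controller knows $\sigma$, $Q$ and $R$, and the eigenvalues of $Q$ and $R$ lie in $[\alpha_0,\alpha_1]$. It also knows a gain $K_0$ and numbers $\nu$ and $\phi\ge1$ such that $\theta_*$ belongs to
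$$\Theta=\{(A\ \ B):\ \|A\|_F\le\phi,\ \|B\|_F\le\phi,\ J_{(A\ B)}(K_0)\le\nu\}.$$
We fix the constants
$$k=\sqrt{\frac{\nu}{\alpha_0\sigma^2}},\quad\lambda=1-\frac1{4k^2},\quad\delta=\frac1{4k^3\phi},\quad\kappa=16k^6,\quad\chi=\kappa(1+2n\sigma^2).$$
We call a matrix $M$ *uniformly stable* if $\|M^s\|\le k\lambda^s$ for all $s\ge0$. For a random matrix $X$, put $\|X\|_\Theta=\sup_{\theta\in\Theta}(\mathbb E_\theta\|X\|_F^2)^{1/2}$.

**Definition 3.1.** Let $\rho_i\in(0,1)$ and $\epsilon_i\ge0$.

(a) $H_i\in\mathbb R^{n\times m}$ is an *additive hint* with factor $\rho_i$ and tolerance $\epsilon_i$ if
$$\|\widehat B_i+H_i-B_*\|_\Theta\le\rho_i\|\widehat B_i-B_*\|_\Theta+(1-\rho_i)\epsilon_i.$$

(b) $H_i\in\{-1,1\}^{n\times m}$ is a *sign hint* with tolerance $\epsilon_i$ if $(H_i)_{jl}(B_*-\widehat B_i)_{jl}\ge-\epsilon_i$ for all $j,l$. For sign hints we set $\rho_i=1/2$.

The hint (1) is additive whenever $|1-\gamma_i|\le\rho_i$ and $\|E_i\|_F\le(1-\rho_i)\epsilon_i$. For any $\gamma_i>0$, its signs form a sign hint whenever $\|E_i\|_F\le\gamma_i\epsilon_i$.

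A schedule of hints enters our bounds through two sums. Starting from $p_0=1$ and $\bar\epsilon_0=0$, let
$$p_i=\rho_ip_{i-1},\qquad\bar\epsilon_i=\rho_i\bar\epsilon_{i-1}+(1-\rho_i)\epsilon_i,$$
$$S_T=\sum_{t=1}^Tp_{N(t)}^2,\qquad F_T=\sum_{t=1}^T\bar\epsilon_{N(t)}^{\,2}.$$
For a given type of hint and given $(\tau_i,\rho_i,\epsilon_i)$, the minimax regret is
$$\mathcal R_T^*=\inf_{\text{controllers}}\ \sup_{\text{sources}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta[\mathcal R_T],$$
where the sources must satisfy Definition 3.1 against the chosen controller.

The lower bound applies to hints with values in any standard Borel space. We measure their information content as follows.

**Definition 3.2.** A source is *blind* if the law of each hint, given the controller's earlier observations, does not depend on $\theta_*$. Fix a controller, a set $U\subseteq\Theta$, and a nondecreasing function $b\ge0$. A source has *rate $b$ on $U$* if there is a blind source such that
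$$\mathrm{KL}(\mathbb P_\theta^t\,\|\,\mathbb Q_\theta^t)\le b(t)\log2\qquad\text{for all }\theta\in U,\ t\le T.$$
Here $\mathbb P_\theta^t$ and $\mathbb Q_\theta^t$ are the laws of $\mathcal D_t$ under the given source and under the blind source.

If the $i$th hint is a string of $b_i$ bits, comparison with uniformly random strings gives the rate $b(t)=\sum_{i\le N(t)}b_i$. In particular, sign hints have rate $dN(t)$.

Hints about $B_*$ are treated in Section 4, and hints about $A_*$ in Section 5.

## 4 Hint for $B_*$

The algorithm begins with a warm-up that applies one pulse of amplitude $a\ge1$ to each input. At a cost of order $a^2$, this produces an estimate $B_0$ with error of order $1/a$. Concentrating exploration at the start was proposed by Colin, Hjalmarsson and Bombois [4].

The hints then turn $B_0$ into estimates $B_1,B_2,\dots$ by one of two rules.

*Additive hints.* Announce $\widehat B_i=B_{i-1}$, and set $B_i=B_{i-1}+H_i$.

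*Sign hints.* We bisect each entry after a change of scale, as in a companding quantizer. Let $\psi(z)=z/(1+|z|)$. For each entry $(j,l)$, keep an interval $Y_i$, starting from $Y_0=(-1,1)$. If $y$ is the midpoint of $Y_{i-1}$, announce $(\widehat B_i)_{jl}=(B_0)_{jl}+\psi^{-1}(y)/a$, and set
$$Y_i=\{y'\in Y_{i-1}:\ (H_i)_{jl}(y'-y)\ge-a\epsilon_i\}.$$
Then let $(B_i)_{jl}=(B_0)_{jl}+\psi^{-1}(y_i)/a$, where $y_i$ is the point of $Y_i$ closest to zero.

After the warm-up, the controller uses certainty equivalence on epochs of doubling length, with no further exploration. As in [9], it falls back on $K_0$ when the accumulated state energy is too large. As in [11], it estimates the closed-loop matrix from the previous epoch. We call epoch $j$, with time set $I_j$ and length $\ell_j$, *calm* if $\sum_{t\in I_j}\|x_t\|^2\le\chi\ell_j$.

---

**Algorithm 1: Adaptive control with pulses and hints for $B_*$**

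1. Set $L=\lceil4k^2\log a\rceil+1$ and $t_1=mL+1$. For $j\ge1$, set $\ell_j=2^{j-1}\lceil4k^2\log(2k)\rceil$, $t_{j+1}=t_j+\ell_j$, and $I_j=\{t_j,\dots,t_{j+1}-1\}$.
2. For $t<t_1$, play $u_t=K_0x_t+ae_l$ if $t=lL$ for an integer $l$, and $u_t=K_0x_t$ otherwise.
3. Set $B_0=a^{-1}(x_{L+1}\ \ x_{2L+1}\ \cdots\ x_{mL+1})$. From now on, process each hint when it is due.
4. For each epoch $j=1,2,\dots$:
   - Set $K_j=K_0$.
   - If $j\ge2$, epoch $j-1$ was calm, and $\|x_{t_j}\|^2\le\ell_j$, compute
   $$\widetilde B_j=\frac1{\ell_{j-1}}\sum_{t\in I_{j-1}}B_{N(t)},\qquad\widehat M_j=\Big(\sum_{t\in I_{j-1}}x_{t+1}x_t^\top\Big)\Big(\sum_{t\in I_{j-1}}x_tx_t^\top\Big)^\dagger,$$
   and $\theta_j=(\widehat M_j-\widetilde B_jK_{j-1}\ \ \ \widetilde B_j)$. If moreover $\theta_j$ is stabilizable and $\|K(\theta_j)\|\le2k$, reset $K_j=K(\theta_j)$.
   - For $t\in I_j$, play $u_t=K_jx_t$ if $\sum_{s=t_j}^t\|x_s\|^2\le\chi\ell_j$, and $u_t=K_0x_t$ otherwise.

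---

**Theorem 4.1.** Suppose that the hints are all additive or all sign hints.

(i) If $\tau_1>mL$, then for every $\theta_*\in\Theta$ and $T\ge2$, Algorithm 1 satisfies
$$\mathbb E[\mathcal R_T]\le C\Big(\log T+a^2+\frac{S_T}{a^2}+F_T\Big),$$
where $C$ is polynomial in $\alpha_0^{-1},\alpha_1,\phi,\nu,\sigma,\sigma^{-1},n,m$.

(ii) Suppose that $\Theta$ has nonempty interior, that $\epsilon_i=\epsilon\ge0$ for all $i$, and that $\tau_1>m(k^2\log T+2)$. Then for $T\ge T_0$,
$$\mathcal R_T^*\asymp\log T+\sqrt{S_T}+\min\{\sqrt T,\ T\epsilon^2\}.$$
Neither $T_0$ nor the implied constants depend on $\epsilon$, $(\tau_i)$ or $(\rho_i)$.

No other way of using the same amount of information improves the middle term.

**Theorem 4.2.** Suppose that $\Theta$ has nonempty interior. For every controller and every source of rate $b$ on $\Theta$,
$$\sup_{\theta\in\Theta}\mathbb E_\theta[\mathcal R_T]\ge c\Big(\sum_{t=1}^T4^{-b(t)/d}\Big)^{1/2}-C.$$

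The first corollary contains the setting of [2, Theorem 4.1], where one may take $\rho=r^{-2}$ and $\tau_1=O(\log T)$.

**Corollary 4.3.** Let $\tau_i=\tau_1r^{2(i-1)}$ with $r>1$ and $\tau_1>m$. Let the hints have the form (1), with $|1-\gamma_i|\le\rho$ for some $\rho\in(0,1/r)$, and $\|E_i\|_F^2\le1/\tau_i$. Then Algorithm 1 with $a=1$, which uses neither $T$ nor $\rho$, satisfies
$$\mathbb E[\mathcal R_T]\le C\,\frac{\tau_1+r^2\log T}{(1-\rho r)^2}\qquad\text{for all }T\ge2.$$

*Proof.* The hints are additive with $\rho_i=\rho$ and $(1-\rho)\epsilon_i=\tau_i^{-1/2}$. Thus $S_T\le\sum_{i\ge0}\tau_{i+1}\rho^{2i}\le\tau_1/(1-\rho r)$ and $\bar\epsilon_i\le\tau_i^{-1/2}/(1-\rho r)$. Since $\tau_{N(t)}>t/r^2$ whenever $N(t)\ge1$, we get $F_T\le r^2(1+\log T)/(1-\rho r)^2$. Now apply Theorem 4.1(i). ∎

**Corollary 4.4.** In the setting of Theorem 4.1(ii), let $\epsilon=0$ and $\tau_1\asymp\log T$.

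(a) The minimax regret is $O(\log T)$ if and only if $S_T=O(\log^2T)$.

(b) Let $\tau_i=\tau_1r^{2(i-1)}$, $\rho_i=\rho$, and $\xi=\log(1/\rho)/\log r$. With constants depending on $\rho$ and $r$,
$$\mathcal R_T^*\asymp\begin{cases}\log T,&\rho\le1/r,\\ T^{(1-\xi)/2}(\log T)^{\xi/2},&\rho>1/r.\end{cases}$$

(c) For a target $\bar R\in[\log T,\sqrt T]$, regret $O(\bar R)$ requires $d\log_2(\sqrt T/\bar R)-O(1)$ bits from any source. Sign hints achieve it with at most $d\log_2(\sqrt T/\bar R)+d$ bits.

*Proof.* Part (a) is immediate. For (b), sum $p_{N(t)}^2\asymp\min\{1,(t/\tau_1)^{-\xi}\}$ over $t$. For (c), Theorem 4.2 shows that $b$ bits leave regret at least $c\,2^{-b/d}\sqrt T-C$. Conversely, $\lceil\log_2(\sqrt T/\bar R)\rceil$ sign hints at time $\tau_1$ give $S_T\le\tau_1+\bar R^2$. ∎

The exponent in the condition on $E_i$ in Corollary 4.3 is the best possible. If errors of size $\tau_i^{-\alpha}$ with $0<\alpha<1/2$ are allowed, so are errors of size $T^{-\alpha}$. The proof of Theorem 4.1(ii) then gives hints of the form (1) that force regret of order $\min\{\sqrt T,T^{1-2\alpha}\}$.

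We can also answer the question in [2] about the least squares estimate, which is settled there only for $n=m=1$. Under the hint assumptions of [2], any uniformly bounded announcements give $\|\widehat B_i+H_i-B_*\|_F=O(r^{-2i}+\tau_i^{-1/2})$. Lemma 4.9 below then yields regret $O(\log T)$ in every dimension.

The lower bounds have two limitations. We do not track the dependence of their constants on the dimensions. Also, the term $\sqrt{S_T}$ for additive hints is forced by hints of the form (1) with Gaussian $E_i$. We do not claim it for the smaller class of hints that contract the error on every sample path.

The proof is arranged as follows. After recalling two known results, we prove the upper bound in Lemmas 4.7–4.9, where all constants are polynomial. The lower bounds are proved in Lemmas 4.10–4.12. The central step is Lemma 4.11, which bounds from below the product of the error in the gain and the amount of exploration.

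**Lemma 4.5** ([12]; see also [3]). There is a polynomially bounded $C_0$ with the following property. If $\theta\in\Theta$ and $\|\theta'-\theta\|_F\le1/C_0$, then $\theta'$ is stabilizable and $\|K(\theta')-K(\theta)\|\le C_0\|\theta'-\theta\|_F$.

A short proof is included in Appendix A.

**Lemma 4.6** (Donsker and Varadhan [7]). Let $f\ge0$ satisfy $\mathbb E_{\mathbb Q}f\le1$, and let $\log f$ be $\mathbb P$-integrable. Then $\mathbb E_{\mathbb P}\log f\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.

We start with the warm-up and the two rules for processing hints.

**Lemma 4.7.** Under the assumptions of Theorem 4.1(i),
$$\mathbb E\Big[\|x_{t_1}\|^2+\sum_{t<t_1}\|v_t\|^2\Big]\le Ca^2,\qquad\|B_i-B_*\|_\Theta\le C\Big(\frac{p_i}a+\bar\epsilon_i\Big)\quad(i\ge0).$$

*Proof.* By Lemma A.1, the matrix $M_0=A_*+B_*K_0$ is uniformly stable, and $\mathbb E\sum_{t\le t_1}\|x_t\|^2\le C(a^2+L)\le Ca^2$. This gives the first bound.

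The $l$th column of $a(B_0-B_*)$ equals
$$\sum_{h<l}aM_0^{(l-h)L}B_*e_h+\sum_{s\le lL}M_0^{lL-s}w_s.$$
Since $a\lambda^L\le1$, this Gaussian vector has mean and covariance bounded by $C$. Therefore
$$\mathbb E\|a(B_0-B_*)\|_F^4\le C. \tag{3}$$

For additive hints, induction gives $\|B_i-B_*\|_\Theta\le p_i\|B_0-B_*\|_\Theta+\bar\epsilon_i$, and (3) finishes the proof.

For sign hints, fix an entry and let $\zeta=a(B_*-B_0)_{jl}$. The map $\psi$ is increasing and $1$-Lipschitz, so Definition 3.1(b) implies that $\psi(\zeta)\in Y_i$ for all $i$. The lengths satisfy $|Y_i|\le|Y_{i-1}|/2+a\epsilon_i$, and hence $|Y_i|\le2(p_i+a\bar\epsilon_i)$.

By the choice of $y_i$, the point $\psi^{-1}(y_i)$ lies between $0$ and $\zeta$. On that interval $\psi'\ge(1+|\zeta|)^{-2}$. It follows that
$$|(B_i-B_*)_{jl}|\le2(1+|\zeta|)^2(p_i/a+\bar\epsilon_i).$$
Squaring and using (3) proves the claim. ∎

Let $\mathcal C_j$ be the event that epoch $j$ is calm, and let $X_j=\|x_{t_j}\|^2$. Put $\mathcal A_1=\emptyset$ and $\mathcal A_j=\mathcal C_{j-1}\cap\{X_j\le\ell_j\}$ for $j\ge2$. Outside $\mathcal A_j$ we have $K_j=K_0$. Define
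$$g_j=\mathbb E\big[\mathbf 1\{\mathcal A_j\}\|K_j-K_*\|^2\big].$$

**Lemma 4.8.** For $j\ge2$, we have $g_j\le C\big(1/\ell_j+\mathbb E\|\widetilde B_j-B_*\|_F^2\big)$.

*Proof.* Write $I=I_{j-1}$, $\ell=\ell_{j-1}\ge3$, and $M=A_*+B_*K_{j-1}$, so that $\|M\|\le3k\phi$. Let $I'$ be $I$ without its last element. Let $\iota_t$ indicate that $\sum_{s=t_{j-1}}^t\|x_s\|^2\le\chi\ell$, and set
$$Z=\sum_{t\in I}\iota_tw_tx_t^\top,\qquad Z'=\sum_{t\in I'}\iota_tw_tx_t^\top,\qquad V=\sum_{t\in I}x_tx_t^\top.$$
The summands of $Z$ are martingale differences, and $\sum_{t\in I}\iota_t\|x_t\|^2\le\chi\ell$. Hence $\mathbb E\|Z\|_F^2$ and $\mathbb E\|Z'\|_F^2$ are at most $n\sigma^2\chi\ell$.

On $\mathcal C_{j-1}$, every $\iota_t$ equals one and $x_{t+1}=Mx_t+w_t$ for $t\in I$. On this event,
$$V\succeq\sum_{t\in I'}x_{t+1}x_{t+1}^\top\succeq\sum_{t\in I'}w_tw_t^\top+Z'M^\top+MZ'^\top.$$
The right side differs from $(\ell-1)\sigma^2I_n$ by a matrix whose expected squared norm is at most $C\ell$. By Markov's inequality,
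$$\mathbb P\big(\mathcal C_{j-1}\cap\{V\not\succeq\tfrac14\sigma^2\ell I_n\}\big)\le C/\ell.$$
On the rest of $\mathcal C_{j-1}$ we have $\widehat M_j-M=ZV^{-1}$ and $\|V^{-1}\|\le4/(\sigma^2\ell)$. Consequently,
$$\mathbb E\big[\mathbf 1\{\mathcal C_{j-1}\}\min\{1,\|\widehat M_j-M\|_F^2\}\big]\le C/\ell. \tag{4}$$

On $\mathcal A_j$,
$$\theta_j-\theta_*=\big(\widehat M_j-M-(\widetilde B_j-B_*)K_{j-1}\ \ \ \ \widetilde B_j-B_*\big).$$
If the Frobenius norm of this matrix is at most $1/C_0$, Lemma 4.5 gives $\|K(\theta_j)\|\le k+1\le2k$, so $K_j=K(\theta_j)$. In every case $\|K_j-K_*\|\le3k$. Thus $\|K_j-K_*\|\le C\min\{1,\|\theta_j-\theta_*\|_F\}$ on $\mathcal A_j$, and (4) completes the proof. ∎

The next lemma converts mean-square accuracy into regret, with no logarithmic loss.

**Lemma 4.9.** Run Algorithm 1 with any estimates $B_i$, $i\ge1$, that are computed from $\mathcal D_{\tau_i}$. Then for $T\ge2$,
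$$\mathbb E[\mathcal R_T]\le C\Big(a^2+\log T+\sum_{t=t_1}^T\mathbb E\|B_{N(t)}-B_*\|_F^2\Big).$$

*Proof.* By Lemma A.2, it suffices to bound $\sum_{t\le T}\mathbb E\|v_t\|^2$. We may run the last epoch to its end, since this only increases the sum. The number of epochs is $n_T\le1+\log_2T$. Put $W_j=\sum_{t\in I_j}\|w_t\|^2$ and $h_j=1+\ell_jg_j$.

*Step 1: a bound on every sample path.* We claim that
$$\sum_{t\in I_j}\|x_t\|^2+X_{j+1}\le C(X_j+\ell_j+W_j). \tag{5}$$
Let $t'$ be the first time in $I_j$ at which the energy threshold is exceeded, with $t'=t_{j+1}$ if there is none. The energy before $t'$ is at most $\chi\ell_j$. Either $t'=t_j$, or $x_{t'}$ is reached in one step from a state of squared norm at most $\chi\ell_j$. So $\|x_{t'}\|^2\le C(X_j+\ell_j+W_j)$. From $t'$ on, the gain is $K_0$, and Lemma A.1(b) gives (5).

*Step 2: a bad event.* Let
$$\mathcal U_j=\mathcal A_j\cap\{\|K_j-K_*\|>\delta\},\qquad\mathcal B_j=\mathcal U_j\cup\{W_j>2n\sigma^2\ell_j\}.$$
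The event $\mathcal U_j$ is independent of $W_j$ and has probability at most $g_j/\delta^2$. The variable $W_j$ has mean $n\sigma^2\ell_j$ and variance $2n\sigma^4\ell_j$. When it exceeds twice its mean, $W_j\le2(W_j-\mathbb EW_j)^2/\mathbb EW_j$. These facts give
$$\mathbb E\big[\mathbf 1\{\mathcal B_j\}(\ell_j+W_j)\big]\le Ch_j. \tag{6}$$
Since $X_j\le\ell_j$ on $\mathcal A_j$, (5) and (6) imply
$$\mathbb E\Big[\mathbf 1\{\mathcal A_j\cap\mathcal B_j\}\Big(\sum_{t\in I_j}\|x_t\|^2+X_{j+1}\Big)\Big]\le Ch_j. \tag{7}$$

*Step 3: the states at the starts of epochs.* Outside $\mathcal U_j$, the gain $K_j$ equals $K_0$ or is within $\delta$ of $K_*$. In both cases $A_*+B_*K_j$ is uniformly stable, by Lemma A.1(a).

Let $\bar x_t$ be the trajectory that starts from $x_{t_j}$ and uses $K_j$ throughout the epoch. On $\mathcal B_j^c\cap\{X_j\le\ell_j\}$, its energy is at most $\kappa(X_j+W_j)\le\chi\ell_j$. On this event the algorithm therefore never switches, and
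$$\mathcal B_j^c\cap\{X_j\le\ell_j\}\subseteq\mathcal C_j. \tag{8}$$
Outside $\mathcal A_j$, a switch has no effect. Hence, outside $\mathcal A_j\cap\mathcal B_j$, the two trajectories agree and $\mathcal U_j$ does not occur. Using $k\lambda^{\ell_j}\le1/2$ and (7), we obtain
$$\mathbb EX_{j+1}\le\mathbb E\big[\mathbf 1\{\mathcal U_j^c\}\|\bar x_{t_{j+1}}\|^2\big]+Ch_j\le\tfrac14\mathbb EX_j+Ch_j.$$
Together with the first bound of Lemma 4.7, which does not involve the hints, this yields
$$\sum_{j\le n_T}\mathbb EX_j\le C\Big(a^2+\sum_{j\le n_T}h_j\Big). \tag{9}$$

*Step 4: the cost of an epoch.* By (6), (8) and Markov's inequality, $\ell_j\mathbb P(\mathcal C_j^c)\le Ch_j+\mathbb EX_j$. Thus for $j\ge2$,
$$\ell_j\mathbb P(\mathcal A_j^c)\le C(h_{j-1}+\mathbb EX_{j-1}+\mathbb EX_j), \tag{10}$$
while $\ell_1\mathbb P(\mathcal A_1^c)\le C$. After the warm-up, $\|v_t\|\le3k\|x_t\|$. We split $\mathbb E\sum_{t\in I_j}\|v_t\|^2$ over three events.

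- The event $\mathcal A_j^c$ is independent of $W_j$. By (5), it contributes at most $C(\mathbb EX_j+\ell_j\mathbb P(\mathcal A_j^c))$.
- By (7), the event $\mathcal A_j\cap\mathcal B_j$ contributes at most $Ch_j$.
- On $\mathcal A_j\setminus\mathcal B_j$ the epoch is calm, by (8). This event contributes at most $\chi\ell_jg_j$.

Summing over $j$, adding the warm-up, and using (9) and (10), we get $\sum_{t\le T}\mathbb E\|v_t\|^2\le C(a^2+\sum_{j\le n_T}h_j)$. Finally, $h_1=1$, and for $j\ge2$, Lemma 4.8 and Jensen's inequality give
$$h_j\le C\Big(1+\sum_{t\in I_{j-1}}\mathbb E\|B_{N(t)}-B_*\|_F^2\Big).$$
This proves the lemma. ∎

We turn to the lower bounds. Simchowitz and Foster [14] perturb a nominal system along the directions $(-YK\ \ Y)$, which are invisible under the nominal optimal gain $K$. They then read an estimate of the optimal gain off the controller's inputs. We use both ideas.

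A fixed family of such directions does not give the rate we need. Away from the nominal system, optimal play itself reveals $Y$. This confines the usual argument to perturbations of size $T^{-1/4}$, and it would produce $4^{-b/d}\sqrt T$ in place of $2^{-b/d}\sqrt T$. We instead put a prior on both matrices and choose the invisible directions *after* seeing the data. The following lemma, proved in Appendix B, makes this possible.

**Lemma 4.10.** Suppose that $\Theta$ has nonempty interior. There are $\theta^\circ=(A^\circ\ \ B^\circ)$, a matrix $Z^\circ$ with $\|Z^\circ\|_F=1$, and constants $\delta_1\in(0,1]$ and $c_0>0$ with the following properties. For $s\in[0,1]$, let
$$U_s=\{(A\ \ B):\ \|A-A^\circ\|_F\le\delta_1,\ \|B-B^\circ\|_F\le s\delta_1\}.$$
Then $U_1\subseteq\Theta$, the set $\mathcal K=\{K(\theta):\theta\in U_1\}$ is compact, and for $\theta,\theta'\in U_1$:

(a) if $\theta'-\theta=(-Y\widehat K\ \ Y)$ with $\widehat K\in\mathcal K$, then $\|K(\theta')-K(\theta)\|_F\ge c_0\|Y\|_F$;

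(b) if $\theta'-\theta=(yZ^\circ\ \ 0)$ with $y\in\mathbb R$, then $\|K(\theta')-K(\theta)\|_F\ge c_0|y|$.

Let $\mu_s$ be the law of $(A^\circ+G_1\ \ \ B^\circ+sG_2)$, where $G_1$ and $G_2$ have independent standard normal entries. Then $\mu_s(U_s)\ge\mu_1(U_1)>0$ for all $s\in[0,1]$. In the next two lemmas, $\mathbb P$ and $\mathbb E$ refer to the experiment in which $\theta_*$ is drawn from $\mu_s$ conditioned on $U_s$.

The first of these lemmas is a variant of the Shannon lower bound of rate-distortion theory [5], applied along a subspace that depends on the data.

**Lemma 4.11.** Let the source have rate $b$ on $U_s$, and let the expected cost up to time $T$ be finite. Let $t\le T$, and let $\widehat K\in\mathcal K$ be any function of $\mathcal D_t$. Define
$$q=d,\quad\Lambda=k^2+s^{-2}+\sigma^{-2}\sum_{h<t}\|u_h-\widehat Kx_h\|^2\qquad\text{if }s>0,$$
$$q=1,\quad\Lambda=1+\sigma^{-2}\sum_{h<t}\|x_h\|^2\qquad\text{if }s=0.$$
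Then, with $c$ independent of $s$ and $t$,
$$\mathbb E\|\widehat K-K_*\|_F^2\cdot\mathbb E\Lambda\ge c\,4^{-b(t)/q}.$$

*Proof.* Let $\mathbb Q$ be the law of $(\theta_*,\mathcal D_t)$ when $\theta_*$ is drawn from $\mu_s$ without conditioning, and the hints come from the blind source of Definition 3.2. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\frac1{\mu_s(U_s)}+b(t)\log2\le C+b(t)\log2. \tag{11}$$

Under $\mathbb Q$, only the state transitions depend on the parameter. The posterior given $\mathcal D_t$ is therefore Gaussian on the support of $\mu_s$, and is proportional to
$$\exp\Big(-\frac1{2\sigma^2}\sum_{h<t}\|x_{h+1}-Ax_h-Bu_h\|^2\Big)\mu_s(d\theta).$$

Fix $\mathcal D_t$, which also fixes $\widehat K$ and $\Lambda$. If $s>0$, consider the subspace $\{(-Y\widehat K\ \ Y)\}$, with coordinate $y=\mathrm{vec}(Y)\in\mathbb R^q$. Along it, the precision of the posterior is the quadratic form
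$$\|Y\widehat K\|_F^2+s^{-2}\|Y\|_F^2+\sigma^{-2}\sum_{h<t}\|Y(u_h-\widehat Kx_h)\|^2\le\Lambda\|y\|^2.$$
If $s=0$, consider the line $\{(yZ^\circ\ \ 0)\}$. Along it, the precision is $y^2(1+\sigma^{-2}\sum_{h<t}\|Z^\circ x_h\|^2)\le\Lambda y^2$.

In either case, condition further on the coset of this subspace that contains $\theta_*$. The remaining coordinate $y$ is Gaussian, with density at most $(\Lambda/2\pi)^{q/2}$.

Suppose that the coset meets $U_s$, and write $K(y)$ for the optimal gain on the intersection. Let $y_0$ minimize $\|K(y)-\widehat K\|_F$ over this compact set. By the triangle inequality and Lemma 4.10,
$$\|K(y)-\widehat K\|_F\ge\tfrac12\|K(y)-K(y_0)\|_F\ge\tfrac12c_0\|y-y_0\|.$$
Integrating over $y$ and averaging over cosets, we find that for every $\beta>0$,
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1\{\theta_*\in U_s\}e^{-\beta\|K_*-\widehat K\|_F^2}\,\Big|\,\mathcal D_t\Big]\le\Big(\frac\Lambda{2\pi}\Big)^{q/2}\Big(\frac{4\pi}{\beta c_0^2}\Big)^{q/2}=\Big(\frac{2\Lambda}{\beta c_0^2}\Big)^{q/2}.$$
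So the function
$$f=\mathbf 1\{\theta_*\in U_s\}\Big(\frac{\beta c_0^2}{2\Lambda}\Big)^{q/2}e^{-\beta\|K_*-\widehat K\|_F^2}$$
satisfies $\mathbb E_{\mathbb Q}f\le1$. Under $\mathbb P$ the indicator equals one. Lemma 4.6, (11) and Jensen's inequality now give
$$\frac q2\log\frac{\beta c_0^2}{2\,\mathbb E\Lambda}-\beta\,\mathbb E\|K_*-\widehat K\|_F^2\le C+b(t)\log2.$$
Because $\beta$ is arbitrary, the mean-square error is positive. Taking $\beta$ to be its reciprocal and exponentiating proves the lemma. ∎

**Lemma 4.12.** Fix a controller and a source, and let $R_s=\sup_{\theta\in U_s}\mathbb E_\theta[\mathcal R_T]$.

(a) If $s\in(0,1]$ and the source has rate $b$ on $U_s$, then $R_s\ge c\min\{\sqrt S,\ s^2S\}-C$, where $S=\sum_{t=1}^T4^{-b(t)/d}$.

(b) If the source has rate zero on $U_0$, then $R_0\ge c\log T-C$.

The constants do not depend on $s$.

*Proof.* We may assume that $R_s<\infty$ and $T\ge4$. Let $x_t^*$ be the optimal trajectory driven by the same noise, so that $x_1^*=0$ and $x_{t+1}^*=M_*x_t^*+w_t$. The difference $\tilde x_t=x_t-x_t^*$ obeys $\tilde x_{t+1}=M_*\tilde x_t+B_*v_t$. Set
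$$D=1+\mathbb E\sum_{t<T}\big(\|v_t\|^2+\|\tilde x_t\|^2\big).$$
Lemmas A.1(b) and A.2 give $R_s\ge cD-C$. It remains to bound $D$ from below.

Let $J$ be the largest integer with $2^{J+1}\le T$. For $1\le j\le J$, let $\mathcal T_j=\{2^j,\dots,2^{j+1}-1\}$, and define
$$D_j=\sum_{t\in\mathcal T_j}\big(\|v_t\|^2+\|\tilde x_t\|^2\big),\qquad\widehat K_j\in\operatorname*{argmin}_{K\in\mathcal K}\sum_{t\in\mathcal T_j}\|u_t-Kx_t\|^2,$$
with the minimizer chosen measurably. Put $\Delta_j=\widehat K_j-K_*$, so that $\|\Delta_j\|\le2k$.

Since $K_*\in\mathcal K$, minimality gives $\sum_{t\in\mathcal T_j}\|\Delta_jx_t\|^2\le4\sum_{t\in\mathcal T_j}\|v_t\|^2$. Hence $\sum_{t\in\mathcal T_j}\|\Delta_jx_t^*\|^2\le CD_j$. On the event $\mathcal G_j$ of Lemma A.3, this implies
$$2^j\|\Delta_j\|_F^2\le CD_j. \tag{12}$$
As $\mathbb P(\mathcal G_j^c)\le C4^{-j}$, we obtain
$$\sum_{j=1}^J2^j\,\mathbb E\|\Delta_j\|_F^2\le C\sum_{j=1}^J\big(\mathbb ED_j+2^{-j}\big)\le CD. \tag{13}$$

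(a) Write $u_t-\widehat K_jx_t=v_t-\Delta_j\tilde x_t-\Delta_jx_t^*$, and let $X_j^*=\sum_{t<2^{j+1}}\|x_t^*\|^2$. On $\mathcal G_j$, (12) gives $\|\Delta_j\|^2X_j^*\le CD_j$. By Lemma A.3 and the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1\{\mathcal G_j^c\}X_j^*]\le C$. Therefore
$$\mathbb E\sum_{t<2^{j+1}}\|u_t-\widehat K_jx_t\|^2\le CD.$$
Lemma 4.11 at time $2^{j+1}$ now yields
$$\mathbb E\|\Delta_j\|_F^2\ge\frac{c\,4^{-b(2^{j+1})/d}}{D+s^{-2}}.$$
Since $b$ is nondecreasing and $T<2^{J+2}$, it follows from (13) that
$$S\le3+\sum_{j=1}^J2^{j+1}4^{-b(2^{j+1})/d}\le CD(D+s^{-2}).$$
Thus $D\ge c\min\{\sqrt S,s^2S\}$.

(b) Here $\mathbb E\sum_{t<2^{j+1}}\|x_t\|^2\le C(2^j+D)$. Lemma 4.11 with $s=0$, together with (13), gives
$$CD\ge\sum_{j=1}^J\frac{2^j}{2^j+D}\ge\frac{J-\log_2D}2.$$
Since $\log_2D\le D$, we conclude that $D\ge cJ$. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.12(a) with $s=1$, and use $\min\{\sqrt S,S\}\ge\sqrt S-1$. ∎

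*Proof of Theorem 4.1.* Part (i) follows from Lemmas 4.7 and 4.9.

For the upper bound in (ii), note that $1\le S_T\le T$ and $F_T\le T\epsilon^2$. Every $a\in[1,T^{1/4}]$ satisfies $mL<\tau_1$. The choice $a=S_T^{1/4}$ gives regret at most $C(\log T+\sqrt{S_T}+T\epsilon^2)$. Ignoring the hints and taking $a=T^{1/4}$ gives $C\sqrt T$. The better of these two controllers attains the stated bound.

For the lower bound, fix a controller. We construct one admissible source for each term.

*The term $\sqrt{S_T}$.* For sign hints, report exact signs, with $\mathrm{sign}(0)=1$. This source has rate $b(t)=dN(t)$, so $4^{-b(t)/d}=p_{N(t)}^2$ and Theorem 4.2 applies.

For additive hints we use the Gaussian test channel of rate-distortion theory [5]. Once the first $i-1$ hints have been specified, $\varsigma_i=\|\widehat B_i-B_*\|_\Theta$ is a number that does not depend on $\theta_*$. If it is zero or infinite, the reply $H_i=0$ is admissible and carries no information. Otherwise, put $\gamma_i=1-\rho_i^2$ and reply
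$$H_i=\gamma_i(B_*-\widehat B_i)+E_i,$$
where $E_i$ has fresh independent $\mathcal N(0,\gamma_i(1-\gamma_i)\varsigma_i^2/d)$ entries. This hint is admissible, because
$$\mathbb E_\theta\|\widehat B_i+H_i-B_*\|_F^2\le(1-\gamma_i)^2\varsigma_i^2+\gamma_i(1-\gamma_i)\varsigma_i^2=\rho_i^2\varsigma_i^2.$$
Compare it with the blind reply that has independent $\mathcal N(0,\gamma_i\varsigma_i^2/d)$ entries. For $\theta\in\Theta$, the expected conditional relative entropy is
$$\frac d2\Big(\log\frac1{1-\gamma_i}-\gamma_i\Big)+\frac{d\gamma_i}{2\varsigma_i^2}\,\mathbb E_\theta\|B_*-\widehat B_i\|_F^2\le d\log\frac1{\rho_i}.$$
By the chain rule, the source has rate $b(t)=d\log_2(1/p_{N(t)})$. Theorem 4.2 again gives $\mathcal R_T^*\ge c\sqrt{S_T}-C$.

*The other two terms.* Let $s\in[0,\min\{1,\epsilon\}]$. Define $B'=B^\circ$ if $\theta_*\in U_s$, and $B'=B_*$ otherwise. Let the source reply with $(1-\rho_i)(B'-\widehat B_i)$, or with the signs of this matrix. These hints are admissible because $\|B'-B_*\|_F\le\epsilon$.

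On $U_s$ this source coincides with a blind source, so it has rate zero there. Taking $s=0$ in Lemma 4.12 gives $\mathcal R_T^*\ge c\log T-C$. If $\epsilon>0$, taking $s=\min\{1,\epsilon\}$ gives $\mathcal R_T^*\ge c\min\{\sqrt T,T\epsilon^2\}-C$.

Finally, average the three lower bounds. For $T\ge T_0$, the logarithmic term absorbs the additive constant. ∎

## 5 Hint for $A_*$

Suppose now that the hints concern $A_*$, so that Definition 3.1 is read with $A$ in place of $B$. As in [2], we assume that $K_*K_*^\top\succeq\mu I_m$ for a known $\mu>0$. In particular, $m\le n$.

---

**Algorithm 2: Adaptive control with hints for $A_*$**

Run Algorithm 1 with the following changes.

1. Omit the warm-up. Set $t_1=1$, $a=1$ and $A_0=0$, and compute $A_1,A_2,\dots$ by the rules of Section 4.
2. Given a thin singular value decomposition $K_0=U\Sigma V^\top$, use $K_0'=K_0+\delta UV^\top$ in place of $K_0$.
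3. Let $\widetilde A_j$ be the average of $A_{N(t)}$ over $I_{j-1}$, and set $\theta_j=\big(\widetilde A_j\ \ \ (\widehat M_j-\widetilde A_j)K_{j-1}^\dagger\big)$.
4. Accept $K(\theta_j)$ only if it also satisfies $K(\theta_j)K(\theta_j)^\top\succeq(\mu/4)I_m$.

---

**Theorem 5.1.** For additive or sign hints about $A_*$, and for all $T\ge2$, Algorithm 2 satisfies
$$\mathbb E[\mathcal R_T]\le C(\log T+S_T+F_T).$$
Here $C$ is polynomial in $1/\mu$ and in the parameters listed in Theorem 4.1(i).

*Proof.* We have $\|K_0'\|\le2k$, and $A_*+B_*K_0'$ is uniformly stable by Lemma A.1(a). These are the only properties of $K_0$ used in Lemmas 4.8 and 4.9.

Every gain used has smallest singular value at least $\min\{\delta,\sqrt\mu/2\}$. Hence $K_{j-1}K_{j-1}^\dagger=I_m$ and $\|K_{j-1}^\dagger\|\le C$. With $M=A_*+B_*K_{j-1}$, the second block of $\theta_j-\theta_*$ equals
$$\big(\widehat M_j-M-(\widetilde A_j-A_*)\big)K_{j-1}^\dagger.$$
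By Lemma 4.5, all acceptance tests are passed when $\|\theta_j-\theta_*\|_F\le\min\{1,\sqrt\mu/2\}/C_0$. The proof of Lemma 4.8 therefore gives
$$g_j\le C\big(1/\ell_j+\mathbb E\|\widetilde A_j-A_*\|_F^2\big).$$

The proof of Lemma 4.9 now applies, with $X_1=0$ and with $A$ in place of $B$. Finally, the bound $\|A_0-A_*\|_F\le\phi$ replaces (3) in the proof of Lemma 4.7, which gives $\|A_i-A_*\|_\Theta\le C(p_i+\bar\epsilon_i)$. ∎

By the computation in Corollary 4.3, with $r=2$ and $\rho=1/4$, the $O(\log^2T)$ bound of [2, Theorem 5.1] improves to $O(\log T)$. We do not claim that the dependence on $S_T$ in Theorem 5.1 is optimal.

## Appendix A

The estimates in this appendix are of a standard kind; see [3, 9, 14]. We prove them in the form used above.

**Lemma A.1.** (a) If $J_\theta(K)\le\nu$, then $k\ge1$, $\|K\|\le k$, and $\alpha_0I\preceq P_\theta(K)\preceq\alpha_0k^2I$. Moreover, every $M'$ with $\|M'-(A+BK)\|\le1/(4k^3)$ is uniformly stable.

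(b) If $M$ is uniformly stable and $y_{t+1}=My_t+\eta_t$ for $1\le t\le h$, then
$$\sum_{t=1}^{h+1}\|y_t\|^2\le\kappa\Big(\|y_1\|^2+\sum_{t=1}^h\|\eta_t\|^2\Big).$$

*Proof.* (a) Let $P=P_\theta(K)$ and $M=A+BK$. The first claims follow from $P\succeq\alpha_0(I+K^\top K)$ and $\mathrm{Tr}\,P\le\alpha_0k^2$.

Next, $M^\top PM\preceq P-\alpha_0I\preceq(1-k^{-2})P$, so $\|P^{1/2}MP^{-1/2}\|\le1-1/(2k^2)$. Since $\|P^{1/2}\|\|P^{-1/2}\|\le k$, we get $\|P^{1/2}M'P^{-1/2}\|\le\lambda$, and hence $\|M'^s\|\le k\lambda^s$.

(b) Apply Young's convolution inequality, using $(\sum_{s\ge0}k\lambda^s)^2=\kappa$. ∎

**Lemma A.2.** For $\theta_*\in\Theta$ and any controller with finite expected cost,
$$\frac{\alpha_0}{k^2}\sum_{t<T}\mathbb E\|v_t\|^2-\nu k^2\le\mathbb E[\mathcal R_T]\le C\sum_{t\le T}\mathbb E\|v_t\|^2.$$

*Proof.* Let $c_t$ be the expected stage cost, let $V_t=\mathbb E[x_t^\top P_*x_t]$, and let $d_t=\mathbb E[v_t^\top(R+B_*^\top P_*B_*)v_t]$. Since $w_t$ is independent of $(x_t,u_t)$, equation (2) gives
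$$d_t=c_t-J_*+V_{t+1}-V_t.$$
Summing over $t$ and using $V_1=0$ proves the upper bound.

For the lower bound, let $\beta=k^{-2}$. By Lemma A.1(a), $\beta V_t\le c_t$. Put $\omega_t=1-(1-\beta)^{T-t}$, so that $\omega_T=0$ and $\omega_{t-1}-\omega_t=\beta(1-\omega_t)$. Summation by parts gives
$$\sum_{t\le T}\omega_td_t=\sum_{t\le T}\omega_t(c_t-J_*)+\sum_{t\le T}\beta(1-\omega_t)V_t\le\mathbb E[\mathcal R_T]+J_*\sum_{t\le T}(1-\omega_t).$$
The last term is at most $\nu k^2$. For $t<T$ we have $\omega_t\ge\beta$ and $d_t\ge\alpha_0\mathbb E\|v_t\|^2$, which proves the claim. ∎

**Lemma A.3.** Let $x_t^*$, $\mathcal T_j$ and $X_j^*$ be as in the proof of Lemma 4.12. For $j\ge1$, define
$$\mathcal G_j=\Big\{\sum_{t\in\mathcal T_j}x_t^*x_t^{*\top}\succeq2^{j-1}\sigma^2I,\quad X_j^*\le2^{j+2}\kappa n\sigma^2\Big\}.$$
Uniformly over $\theta\in\Theta$, we have $\mathbb P_\theta(\mathcal G_j^c)\le C4^{-j}$ and $\mathbb E_\theta[(X_j^*)^2]\le C4^j$.

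*Proof.* The stacked vector $(x_t^*)_{t<2^{j+1}}$ is centered Gaussian. By Lemma A.1(b), its covariance is at most $\kappa\sigma^2I$.

The variable $X_j^*$ and each entry of $\sum_{t\in\mathcal T_j}x_t^*x_t^{*\top}$ are quadratic forms in this vector, with matrices of norm at most one. After centering, each is therefore a linear combination of at most $n2^{j+1}$ independent centered chi-squared variables with one degree of freedom, with coefficients bounded by $\kappa\sigma^2$. Its fourth central moment is at most $C4^j$.

The expectation of the matrix is at least $2^j\sigma^2I$, and $\mathbb E_\theta X_j^*\le2^{j+1}\kappa n\sigma^2$. The bound on $\mathbb E_\theta[(X_j^*)^2]$ follows. Markov's inequality for fourth powers, at deviations of order $2^j$, gives the bound on $\mathbb P_\theta(\mathcal G_j^c)$. ∎

*Proof of Lemma 4.5.* Let $\varepsilon=\|\theta'-\theta\|_F$, $K=K(\theta)$, $P=P(\theta)$, and $M'=A'+B'K$. For $\varepsilon\le1/C$, Lemma A.1(a) shows that $M'$ is uniformly stable, so $\theta'$ is stabilizable. By (2),
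$$Q+K^\top RK\preceq P-M'^\top PM'+C\varepsilon I.$$
Multiplying by $(M'^s)^\top$ and $M'^s$ and summing over $s$ gives $P(\theta')\preceq P_{\theta'}(K)\preceq P+C\varepsilon I$.

For $\varepsilon\le1/C$, the optimal cost of $\theta'$ is then at most $2\nu$. We may thus exchange the roles of $\theta$ and $\theta'$, with $2\nu$ and $2\phi$ in place of $\nu$ and $\phi$. This gives $\|P(\theta')-P\|\le C\varepsilon$. The claim follows from the formula for $K(\theta)$ and from $R\succeq\alpha_0I$. ∎

## Appendix B

*Proof of Lemma 4.10.* Choose $\theta^\circ$ in the interior of $\Theta$ with $A^\circ$ invertible and $B^\circ\ne0$. In this proof, $A,B,P,K,M$ denote the values at $\theta^\circ$, and $G=R+B^\top PB$. By (2), $A=(I+BR^{-1}B^\top P)M$, so $M$ is invertible.

The linearization of the Riccati equation in $P$ is $X\mapsto X-M^\top XM$. It is invertible because $M$ is stable. By the implicit function theorem, $P(\theta)$ and $K(\theta)$ are continuously differentiable near $\theta^\circ$.

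Differentiate (2) in a direction $(\dot A\ \ \dot B)$, and put $Z=\dot A+\dot BK$. This gives
$$\dot P=M^\top\dot PM+Z^\top PM+M^\top PZ,\qquad G\dot K=-\dot B^\top PM-B^\top(\dot PM+PZ). \tag{14}$$

*The direction $(-YK\ \ Y)$.* Here $Z=0$, so $\dot P=0$ and $\dot K=-G^{-1}Y^\top PM$, as in [14]. Since $P$ and $M$ are invertible, $\|\dot K\|_F\ge c\|Y\|_F$.

*The direction $(Z\ \ 0)$.* Consider the linear map $Z\mapsto\dot PM+PZ$ on $\mathbb R^{n\times n}$. If it vanishes at $Z$, substituting $PZ=-\dot PM$ in (14) gives $\dot P=-M^\top\dot PM$. Iterating this identity and using the stability of $M$ gives $\dot P=0$, and then $Z=0$. The map is therefore bijective. As $B\ne0$, (14) shows that $\dot K\ne0$ for some $Z^\circ$ of unit Frobenius norm.

Now take $\delta_1$ small enough that $U_1\subseteq\Theta$ and $K(\cdot)$ is continuously differentiable near $U_1$. Then $\mathcal K$ is compact. Since $U_1$ is convex, $K(\theta')-K(\theta)$ is the integral of the derivative along the segment from $\theta$ to $\theta'$.

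As $\delta_1\to0$, this derivative converges uniformly on $U_1$ to its value at $\theta^\circ$, and $\mathcal K$ shrinks to $\{K\}$. In case (a), the increment therefore differs from $-G^{-1}Y^\top PM$ by $o(1)\|Y\|_F$. In case (b), it differs by $o(1)|y|$ from $y$ times a fixed nonzero matrix. Both errors are uniform, so a sufficiently small $\delta_1$ gives (a) and (b). ∎
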